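\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\ham}{\mathrm{ham}}

\begin{document}

\title{Prescribing all-pairs Hamming distances: from triangle
detection to minimum spanning trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Kowaluk, Lingas and Persson showed that computing all-pairs Hamming
distances is equivalent to 0-1 matrix multiplication, and they obtained a
minimum spanning tree (MST) from these distances. We ask whether the tree
alone is easier to find. First, we determine how freely Hamming distances
can be prescribed. To make the distances between two lists of $n$ points in
$\{0,1\}^d$ equal to $d/2-2C_{ij}$, for given integers $|C_{ij}|\le W$, the
dimension needed in the worst case is $\Theta(W\sqrt n+n\log(W+1))$. A fast
version of the construction gives a randomized $\tilde O(n^2)$-time
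reduction of triangle detection in $n$-vertex graphs to the MST problem for
$2n$ points in dimension $O(n\log^2n)$. Hence an exact MST, closest pair or
farthest pair of $n$ points in $\{0,1\}^n$ cannot be found polynomially
faster than a matrix product, unless a triangle can. Under the Boolean
matrix multiplication conjecture, it also follows that no combinatorial
algorithm polynomially improves the term $nM$ in the known
$\tilde O(n(d+n+M))$ bound for an MST of cost $M$. Finally, provided that
$\omega>2$, we show that a closest pair in $\{0,1\}^n$ can be found in
randomized time $n^{\omega-\Omega(1)}$ if and only if the entrywise
inequality $AB\le C$ for 0-1 matrices $A,B$ can be tested in such time.
The MST problem corresponds in the same way to testing every row.
\end{abstract}

\section{Introduction}

Arslan \cite{A18} computes the Hamming distances between all pairs of $n$
points by matrix multiplication. Kowaluk, Lingas and Persson \cite{KLP25}
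gave a linear-time reduction in the opposite direction, so the two problems
are equivalent. Their main application is the minimum spanning tree (MST)
of a point set. For $n$ points in $\{0,1\}^n$, they obtain an exact MST in
$n^{\omega+o(1)}$ time, where $\omega$ is the exponent of matrix
multiplication, and a $(1+\delta)$-approximate one in $\tilde O(n^2)$ time
for every fixed $\delta>0$. They also find an exact MST in $\{0,1\}^d$
without fast matrix multiplication in $\tilde O(n(d+n+M))$ time, where $M$
is the cost of the tree. The best bound on $\omega$ known to us is
$\omega\le 9/4$, from the preprint \cite{O26}.

Both exact algorithms compute all the distances and then discard all but
$n-1$ of them. The reverse reduction of \cite{KLP25} does not justify this
effort, because it needs one distance for each entry of the product.
\emph{Is there still a reverse reduction when only the tree is returned?}
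The same can be asked about a closest or farthest pair. In very high
dimension, these too are found with the help of matrix products
\cite{ILLP04}.

The known lower bounds for these problems in Hamming spaces do not address
the question. Alman and Williams \cite{AW15} derived an $n^{2-o(1)}$ bound
for the bichromatic closest pair, and hence for the MST, from the
orthogonal vectors hypothesis. Karthik and Manurangsi \cite{KM20} extended
it to the ordinary closest pair. For $d=n$, a quadratic bound is merely the
size of the input. We are not aware of an earlier reduction that gives a
superquadratic bound in this setting.

The standard problem with a short answer that seems to need a matrix
product is triangle detection. To our knowledge, the $n^{\omega+o(1)}$
bound of Itai and Rodeh \cite{IR78} has not been improved by a polynomial
factor. For combinatorial algorithms, triangle detection and Boolean matrix
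multiplication (BMM) are either both truly subcubic or both not
\cite{VW18}, and the best bound is $n^3/2^{\Omega(\sqrt{\log n})}$
\cite{CLW26}. Several other fine-grained hypotheses have recently been
refuted by algebraic methods, see the account in \cite{BG26}. We therefore
state our hardness results as reductions, which hold unconditionally.

\subsection{Our contributions}

We begin with the inverse of the all-pairs distance problem. Given an
$n\times n$ integer matrix $C$, we seek points $x_i,y_j\in\{0,1\}^d$ with
$\ham(x_i,y_j)=d/2-2C_{ij}$ for all $i,j$. If $|C_{ij}|\le W$, the obvious
construction uses $O(Wn)$ coordinates. We prove that the worst-case
dimension is
$$\Theta(W\sqrt n+n\log(W+1)),$$
and we come within logarithmic factors of it by a randomized algorithm
whose time is linear in the bound on its output size. Thus $\tilde O(n)$
coordinates suffice to set each of the $n^2$ distances independently and
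exactly within a window of width $\sqrt n$. We also express the dimension
needed for an individual matrix $C$ in terms of a norm of $C$. The formula
is accurate to a factor $1+o(1)$ when this norm grows faster than
$n\log n$.

Next, we use the construction to reduce triangle detection in $n$-vertex
graphs to $O(\log n)$ MST computations on $2n$ points in dimension
$O(n\log^2n)$. The reduction is randomized and takes $\tilde O(n^2)$ time,
so it preserves every exponent $\tau\ge2$. With an $n^{o(1)}$ overhead, it
also applies to the closest pair, the farthest pair and all nearest
neighbors. It further applies to $2$-approximate $\ell$-center clustering
for $\ell=n-1$, if the returned centers must be input points while the
optimal ones need not be.

We then show that the term $nM$ in the output-sensitive bound of
\cite{KLP25} cannot be polynomially improved by a combinatorial algorithm,
for any fixed polynomial relation between $d$ and $n$. This rests on the
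BMM conjecture for $d\ge n$ and on the combinatorial clique conjecture for
smaller $d$. Table \ref{tab} summarizes the bounds.

Finally, we identify the matrix problems that correspond to the closest
pair and to the MST. Freivalds \cite{F79} tests $AB=C$ in quadratic time.
We consider the entrywise inequality $AB\le C$ for 0-1 matrices $A,B$ and
an integer matrix $C$. If $\omega>2$, it can be tested polynomially faster
than $n^\omega$ exactly when a closest pair in $\{0,1\}^n$ can be found
polynomially faster than $n^\omega$. The MST problem is equivalent in the
same sense to listing the rows in which the inequality fails.

\begin{table}[t]
\begin{center}
\begin{tabular}{||c|c|c|c|c||}\hline\hline
dimension & algorithms & upper bound & new lower bound & assumption\\
\hline\hline
$d=n$ & all & $n^{\omega+o(1)}$ & $n^{\omega-o(1)}$ &
triangles need $n^{\omega-o(1)}$\\ \hline
$d=n^\gamma$, $\gamma\ge1$ & combinatorial & $O(n^2d)$ &
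$(n^2d)^{1-o(1)}$ & BMM conjecture\\ \hline
$d=n^\gamma$, $\gamma>0$ & combinatorial & $O(n^2d)$ &
$(n^2d)^{1-o(1)}$ & comb.\ clique conjecture\\ \hline\hline
\end{tabular}
\end{center}
\caption{The time needed for an exact MST of $n$ points in $\{0,1\}^d$.}
\label{tab}
\end{table}

\subsection{Techniques}

A triangle is a positive entry of a product $AB$ at a position marked by a
third matrix. A closest pair reveals only an extreme entry, so the unmarked
entries have to be pushed down while the marked ones stay exactly where
they are. The entries may be as large as $n$, and by our own lower bound,
shifts of this size can cost $n^{3/2}$ coordinates. We therefore give the
inner indices random signs. This shrinks all entries to
$\tilde O(\sqrt n)$ and leaves any given nonzero entry positive with
constant probability. Shifts of size $\tilde O(\sqrt n)$ are just what
$\tilde O(n)$ coordinates can provide.

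To produce the shifts, we expand the rows of $C$ in a randomly signed
Hadamard basis and round the coefficients. With blocks of length $s$, this
leaves an error of about $\sqrt s$. Repeating the step with the same $s$
need not make progress, so we shorten the blocks geometrically until the
error can be written down directly.

Flattening by a signed Hadamard transform is due to Ailon and Chazelle
\cite{AC09}. Expansions with small coefficients, and their use in
quantization, are studied by Lyubarskii and Vershynin \cite{LV10}. Our
sharp bound combines such expansions with Spencer's theorem \cite{S85}. The
closest result on exact decompositions that we know is by Hambardzumyan,
Lovett and Shirley \cite{HLS25}. They write a 0-1 matrix of rank $r$ as a
signed sum of $O(r\log r)$ all-one rectangles, whereas our matrices have
large entries and may have full rank. We also use the sampled matrix
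product of Drineas et al.\ \cite{DKM06}, the grouping of clique vertices of
Ne\v{s}et\v{r}il and Poljak \cite{NP85}, and the Reed--Solomon gadget of
\cite{KM20}.

\subsection{Paper organization}

Section 2 fixes the notation and collects known tools. Section 3 constructs
points with prescribed distances. Section 4 gives the reduction from
triangle detection. Section 5 treats the output-sensitive bound, and
Section 6 the inequality $AB\le C$. Open questions follow in Section 7.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The number of coordinates
in which $x$ and $y$ differ is $\ham(x,y)$. For a matrix $R$, we let
$\|R\|$ be the largest absolute value of an entry. A matrix is
\emph{ternary} if its entries lie in $\{-1,0,1\}$. A \emph{ternary
factorization} of $C$ of \emph{length} $q$ is an equation $C=UV$, where $U$
and $V$ are ternary and $U$ has $q$ columns. Concatenating factorizations
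of $C$ and $C'$ gives one of $C+C'$, and the lengths add up.

We use a word RAM with words of logarithmic length, and every input integer
fits in a word. Algorithms may be randomized. They must be correct with
high probability (w.h.p.), that is, with error at most $n^{-c}$ for any
desired constant $c$. The notation $\tilde O$ hides polylogarithmic
factors.

As usual, the informal term \emph{combinatorial} refers to algorithms that
do not rely on fast matrix multiplication. We count the Walsh--Hadamard
transform as combinatorial. It multiplies a vector by the Sylvester
Hadamard matrix $H_s$, for $s$ a power of two, with $O(s\log s)$ additions
and subtractions. The \emph{BMM conjecture} says, in an equivalent form
\cite{VW18}, that no combinatorial algorithm detects triangles in
$N$-vertex graphs in $O(N^{3-\epsilon})$ time for any $\epsilon>0$. The
\emph{combinatorial clique conjecture} says the same about $k$-cliques and
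$O(N^{k-\epsilon})$ time, for every $k\ge3$ (cf.\ \cite{ABV18}).

For a set of points in $\{0,1\}^d$, the problems CP, FP, NN and MST ask for
a closest pair, a farthest pair, a nearest neighbor of every point, and a
minimum spanning tree, respectively. For two lists $X,Y$ of points, BCP
asks for a closest pair in $X\times Y$, and BNN asks for a nearest point of
$Y$ for every point of $X$. All these problems are exact. An instance has
\emph{size} $(n,d)$ if its set, or each of its two lists, has at most $n$
points and its dimension is at most $d$.

The next lemma relates these problems. Its third part is the reduction of
\cite{KM20}, and the other parts use standard arguments (cf.\
\cite{AESW91}).

\begin{lemma}\label{lem:std}
For instances of size $(n,d)$, the following reductions exist.
\begin{enumerate}
\item BCP reduces in $O(nd)$ time to one instance of MST, or of FP, of size
$(2n,O(d))$.
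\item BNN reduces in $\tilde O(n(d+n))$ time to one instance of MST of size
$(2n,O(d+n))$.
\item W.h.p., BCP reduces in $dn^{1+o(1)}$ time to $n^{o(1)}$ instances of
CP of size $(2n,dn^{o(1)})$. BNN reduces to NN within the same bounds.
\item In $\tilde O(nd)$ time, CP and FP reduce to $O(\log n)$ instances of
BCP, and NN and MST reduce to $O(\log^2n)$ instances of BNN, all of size
$(n,d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in the Appendix. \qed
\end{proof}

Throughout, $\lambda_n=\lceil4\sqrt{\ln n}\,\rceil$. We apply Hoeffding's
inequality in the following form.

\begin{fact}\label{f:hoef}
Let $S$ be a sum of $m$ independent random variables, each confined to an
interval of length $2b$. Then $|S-\mathrm{E}S|\le\lambda_nb\sqrt m$ with
probability at least $1-2n^{-8}$.
\end{fact}

The next two facts are needed only for the sharp bounds of Theorem
\ref{th:sharp}. The first is Kashin's theorem for sign matrices. Its
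normalization is obtained by stacking a constant number of copies of the
matrix.

\begin{fact}[\cite{Sch81,LPRTV05}]\label{f:kashin}
There is an integer $K_1$ such that for every $s\ge1$, some
$K_1s\times s$ matrix $G$ with entries $\pm1$ satisfies
$\|Gy\|_1\ge s\|y\|_2$ for all $y\in\mathbb R^s$.
\end{fact}

\begin{fact}[\cite{S85,LSV86}]\label{f:spencer}
There is a constant $K_2\ge1$ with the following property. For every
$m\times s$ matrix $G$ with $m\ge s$ and $\|G\|\le1$, and every row vector
$a\in\mathbb R^m$, some $z\in\mathbb Z^m$ satisfies $\|a-z\|_\infty\le1$
and $\|(a-z)G\|_\infty\le K_2\sqrt m$.
\end{fact}

\section{Prescribed all-pairs Hamming distances}

We say that points $x_1,\dots,x_n,y_1,\dots,y_n\in\{0,1\}^d$ \emph{realize}
an $n\times n$ integer matrix $C$ if
$$\ham(x_i,y_j)=d/2-2C_{ij}\qquad\text{for all } i,j\in[n].$$
Let $\dim(C)$ be the least $d$ for which such points exist. The factor $2$
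accounts for parity, as $\ham(x,y)\bmod 2$ is determined by the numbers of
ones in $x$ and in $y$.

\begin{lemma}\label{lem:tern}
A ternary factorization of $C$ of length $q$ can be converted in $O(nq)$
time into points that realize $C$ in dimension $4q$.
\end{lemma}
\begin{proof}
Let $C=UV$. Write each ternary number $u$ as $(u'+u'')/2$ with
$u',u''\in\{-1,1\}$. Replace each entry $u$ in the $i$-th row of $U$ by
$(u',u',u'',u'')$, and each entry $v$ in the $j$-th column of $V$ by
$(v',v'',v',v'')$. Two such quadruples have inner product $4uv$. We obtain
sign vectors of length $d=4q$ with inner product $4C_{ij}$, and they differ
in $(d-4C_{ij})/2$ coordinates. It remains to rename $-1$ to $0$. \qed
\end{proof}

The following lemma provides one round of our construction, in an efficient
and in a sharp version.

\begin{lemma}\label{lem:round}
Let $s\le n$ be powers of two, and let $R$ be an $n\times n$ integer matrix
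with $\|R\|\le w$. There are an integer matrix $Z$ with $O(n)$ columns and
a ternary matrix $V$ such that
$$\|Z\|\le\lambda w/\sqrt s+1\qquad\text{and}\qquad
\|R-ZV\|\le\lambda\sqrt s$$
in each of the following two cases.
\begin{enumerate}
\item $\lambda=\lambda_n$. In this case $Z$, $V$ and $R-ZV$ can be computed
in $O(n^2\log n)$ expected time.
\item $\lambda$ is the absolute constant $K_2\sqrt{K_1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Multiply the columns of $H_s$ by independent uniform signs and call the
result $G$. Let $V$ be the $n\times n$ block diagonal matrix with $n/s$
copies of $G$, and put $Q=RV^\top/s$. Since $V^\top V=sI$, we have $QV=R$.
Each entry of $Q$ is a sum of $s$ independent terms of mean zero and
absolute value at most $w/s$. By Fact \ref{f:hoef}, its absolute value
exceeds $\lambda_nw/\sqrt s$ with probability at most $2n^{-8}$.

Obtain $Z$ by rounding the entries of $Q$ up or down independently, so that
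$\mathrm{E}Z=Q$. For fixed signs, each entry of $R-ZV=(Q-Z)V$ is a sum of
$s$ independent terms of mean zero and absolute value at most $1$. Its
absolute value exceeds $\lambda_n\sqrt s$ with probability at most
$2n^{-8}$.

Thus both required bounds hold with probability at least
$1-4n^{-6}\ge15/16$. The products $RV^\top$ and $ZV$ take $O(n^2\log n)$
time by the Walsh--Hadamard transform. The entries of $Q$ are multiples of
$1/s$, so all arithmetic is exact. We check the two bounds and start again
if one of them fails.

(2) Take $G$ from Fact \ref{f:kashin}, and let $V$ be the $K_1n\times n$
block diagonal matrix with $n/s$ copies of $G$. Cut the rows of $R$ into
blocks of length $s$, and let $c$ be one such block. Consider the compact
convex set $\{aG:\|a\|_\infty\le w/\sqrt s\}$. For every
$y\in\mathbb R^s$, the largest inner product of $y$ with a member of this
set is
$$\frac w{\sqrt s}\|Gy\|_1\ \ge\ w\sqrt s\,\|y\|_2\ \ge\
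\langle c,y\rangle .$$
No hyperplane separates $c$ from the set, so $c=aG$ for some $a$ with
$\|a\|_\infty\le w/\sqrt s$. Fact \ref{f:spencer} gives an integer vector
$z$ with $\|z\|_\infty\le w/\sqrt s+1$ and
$\|c-zG\|_\infty\le K_2\sqrt{K_1s}$. These vectors $z$ form the blocks of
$Z$. \qed
\end{proof}

An integer matrix $Z$ is a sum of $\|Z\|$ ternary matrices. Hence, if $Z$
has $O(n)$ columns and $V$ is ternary, then $ZV$ has a ternary
factorization of length $O(n\|Z\|)$, which can be written down in time
linear in its size. We call it the \emph{unary factorization} of $ZV$.

\bigskip\noindent
{\bf procedure} $FACTOR(C,W,\lambda)$\par\noindent
{\em Input}: An $n\times n$ integer matrix $C$, where $n$ is a power of
two, a positive integer $W\ge\|C\|$, and one of the two values $\lambda$
from Lemma \ref{lem:round}.\par\noindent
{\em Output}: A ternary factorization of $C$.
\begin{enumerate}
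\item Set $R$ to $C$ and $w$ to $W$, and start with the empty
factorization.
\item While $w\ge2\lambda$, perform the following round.
\begin{enumerate}
\item Let $s$ be the largest power of two with $s\le n$ and
$\lambda\sqrt s\le w/2$.
\item Obtain $Z$ and $V$ from Lemma \ref{lem:round}, and append the unary
factorization of $ZV$.
\item Set $R$ to $R-ZV$ and $w$ to $\lambda\sqrt s$.
\end{enumerate}
\item Append the unary factorization of $R=RI$, and return the result.
\end{enumerate}

\begin{lemma}\label{lem:factor}
$FACTOR(C,W,\lambda)$ performs $O(\log n)$ rounds and returns a ternary
factorization of $C$ of length
$O(\lambda W\sqrt n+\lambda^2n\log(\min\{W,n\}+1))$.
\end{lemma}
\begin{proof}
Step 2(a) is well defined because $s=1$ satisfies both conditions. Between
rounds, $R$ is an integer matrix with $\|R\|\le w$, and the product of the
factorization built so far is $C-R$. Hence the output is correct.

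In the first round, $s\le\min\{n,W^2\}$. By Steps 2(c) and 2(a), $s$ is
divided by $4$ in each later round. So there are $O(\log(\min\{W,n\}+1))$
rounds, and only the first one can have $s=n$.

A round contributes $O(n(\lambda w/\sqrt s+1))$ to the length. If $s=n$,
this is $O(\lambda W\sqrt n+n)$. If $s<n$, the maximality of $s$ gives
$\lambda\sqrt{2s}>w/2$. Then $w/\sqrt s<3\lambda$ and the round contributes
$O(\lambda^2n)$. Step 3 contributes $O(\lambda n)$, since there
$\|R\|<2\lambda$. \qed
\end{proof}

In what follows, a matrix whose order is not a power of two is padded with
zeros before $FACTOR$ is called.

\begin{theorem}\label{th:fast}
Let $C$ be an $n\times n$ integer matrix with $\|C\|\le W$, and let
$L=W\sqrt{n\log n}+n\log^2n$. A ternary factorization of $C$ of length
$O(L)$, and points that realize $C$ in dimension $O(L)$, can be computed in
$O(nL)$ expected time.
\end{theorem}
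\begin{proof}
Run $FACTOR(C,W,\lambda_n)$ and apply Lemmata \ref{lem:factor} and
\ref{lem:tern}. The calls to Lemma \ref{lem:round} take $O(n^2\log^2n)$
expected time in total, and writing the output takes $O(nL)$ time. \qed
\end{proof}

To treat individual matrices, let $\nu(C)$ be the least value of
$\sum_t\alpha_t$ over all decompositions $C=\sum_t\alpha_tu_tv_t^\top$ with
real $\alpha_t\ge0$ and ternary vectors $u_t,v_t$. This is the nuclear norm
used in communication complexity \cite{LS09}. It is the fractional
relaxation of the length of a ternary factorization.

\begin{theorem}\label{th:sharp}
The following bounds hold for all $n\ge2$, with absolute constants.
\begin{enumerate}
\item For every integer $W\ge1$, the maximum of $\dim(C)$ over the
$n\times n$ integer matrices with $\|C\|\le W$ is
$\Theta(W\sqrt n+n\log(W+1))$.
\item Every $n\times n$ integer matrix $C$ satisfies
$$4\nu(C)\ \le\ \dim(C)\ \le\
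4\nu(C)+O\bigl(\sqrt{\nu(C)\,n\log n}+n\log n\bigr).$$
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:factor} with constant $\lambda$ and Lemma \ref{lem:tern}
give
\begin{equation}\label{eq:up}
\dim(C)=O(W\sqrt n+n\log(\min\{W,n\}+1))\qquad\text{if }\|C\|\le W.
\end{equation}
This proves the upper bound in part 1.

If points realize $C$ in dimension $d$, then their $\pm1$ versions have
inner products $4C_{ij}$. Thus $4C$ is a sum of $d$ outer products of sign
vectors, which proves the lower bound in part 2.

For the lower bound in part 1, let $d$ be the maximum in question. Choose a
power of two $s$ with $n/2<s\le n$. Let $H$ be $H_s$ padded with zeros to
order $n$, and let $C=WH$. Then $\sum_{i,j}H_{ij}C_{ij}=Ws^2$, while
$u^\top Hv\le s^{3/2}$ for all ternary $u,v$ because $H$ has spectral norm
$\sqrt s$. Hence $d\ge4\nu(C)\ge4W\sqrt s$.

Next, every realization has even dimension. Appending $00$ to each $x_i$
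and $01$ to each $y_j$ raises the dimension by two and realizes the same
matrix. So all $(2W+1)^{n^2}$ matrices are realized in dimension exactly
$d$. There are only $2^{2nd}$ choices of points, and therefore
$d\ge\frac n2\log_2(2W+1)$.

For the upper bound in part 2, assume $C\ne0$, take an optimal
decomposition, and let $m=\lceil\nu(C)\rceil$. We use Maurey's sampling
argument. Draw $m$ independent matrices, each equal to $u_tv_t^\top$ with
probability $\alpha_t/m$ and to zero with the remaining probability. Their
sum $S$ has expectation $C$ and a ternary factorization of length $m$. By
Fact \ref{f:hoef} and the union bound, some outcome satisfies
$\|C-S\|\le\lambda_n\sqrt m$. Realize $S$ in dimension $4m$, realize the
integer matrix $C-S$ by (\ref{eq:up}), and concatenate the coordinates.
\qed
\end{proof}

\section{Minimum spanning trees versus triangle detection}

Let $A$, $B$ and $E$ be 0-1 matrices of sizes $n\times q$, $q\times n$ and
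$n\times n$. They describe a tripartite graph. We call $(i,j)$ a
\emph{triangle pair} if $E_{ij}=1$ and $(AB)_{ij}>0$. A given pair can be
tested in $O(q)$ time.

\bigskip\noindent
{\bf procedure} $MASK(A,B,E)$\par\noindent
{\em Input}: Matrices $A$, $B$ and $E$ as above.\par\noindent
{\em Output}: Lists $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ of points
in $\{0,1\}^d$.
\begin{enumerate}
\item Obtain $\hat A$ by multiplying the columns of $A$ by independent
uniform signs.
\item Set $W$ to $\lceil\lambda_n\sqrt q\,\rceil$, and set $C_{ij}$ to
$-W(1-E_{ij})$ for all $i,j\in[n]$.
\item Compute a ternary factorization of $C$ by Theorem \ref{th:fast}, and
concatenate it with the pair $\hat A,B$.
\item Use Lemma \ref{lem:tern} to return points that realize $\hat AB+C$.
\end{enumerate}

Note that the procedure never evaluates the product $\hat AB$.

\begin{lemma}\label{lem:mask}
$MASK(A,B,E)$ runs in $O(n(q+n\log^2n))$ expected time and produces points
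in dimension $d=O(q+n\log^2n)$. For every fixed triangle pair $(i,j)$, the
following two statements hold together with probability at least $1/5$.
\begin{enumerate}
\item $\ham(x_i,y_j)<d/2$.
\item Every $(i',j')$ with $\ham(x_{i'},y_{j'})<d/2$ is a triangle pair.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $W\sqrt{n\log n}=O(\sqrt{qn}\log n)=O(q+n\log^2n)$. The bounds on
the dimension and the time now follow from Theorem \ref{th:fast}.

A distance is below $d/2$ exactly when the corresponding entry of
$\hat AB+C$ is positive. For the triangle pair $(i,j)$, we have $C_{ij}=0$,
and $(\hat AB)_{ij}$ is a nonempty sum of independent signs. Such a sum is
symmetric and vanishes with probability at most $1/2$. So the first
statement holds with probability at least $1/4$.

By Fact \ref{f:hoef}, $\|\hat AB\|\le W$ except with probability
$2n^{-6}\le1/32$. Suppose that this bound holds. If $E_{i'j'}=0$, then the
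entry of $\hat AB+C$ at $(i',j')$ is at most $W-W=0$. If $E_{i'j'}=1$ and
$(AB)_{i'j'}=0$, then it equals $0$. This gives the second statement, and
$1/4-1/32>1/5$. \qed
\end{proof}

\begin{theorem}\label{th:tri}
Let $\tau\ge2$.
\begin{enumerate}
\item W.h.p., the vertices of an $n$-vertex graph that lie in triangles can
be listed in $\tilde O(n^2)$ time with $O(\log n)$ calls to MST on
instances of size $(2n,O(n\log^2n))$.
\item If any of MST, NN, BNN, CP, FP and BCP can be solved in $O(n^\tau)$
time on instances of size $(n,n)$, then triangles in $n$-vertex graphs can
be detected w.h.p.\ in $n^{\tau+o(1)}$ time.
\end{enumerate}
Both reductions are combinatorial.
\end{theorem}
\begin{proof}
Let $A$, $B$ and $E$ all be the adjacency matrix of the graph. Then vertex
$i$ lies in a triangle if and only if some $(i,j)$ is a triangle pair.

For the first part, run $MASK$ and solve BNN for its output by Lemma
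\ref{lem:std}(2). For each $i$, let $y_j$ be the neighbor returned for
$x_i$, and report $i$ if $(i,j)$ is a triangle pair. These tests take
$O(n^2)$ time, and no vertex is reported wrongly. By Lemma \ref{lem:mask},
each vertex of a triangle is reported with probability at least $1/5$. So
$O(\log n)$ independent repetitions report all of them w.h.p.

For the second part, Lemma \ref{lem:std} shows that each of the assumptions
yields an $n^{\tau+o(1)}$-time algorithm for BCP on instances of size
$(n,n)$. Apply it to the output of $MASK$, with $O(n\log^2n)$ in place of
$n$, and test the pair that it returns. If the graph has a triangle, this
is a triangle pair with probability at least $1/5$. Again we repeat
$O(\log n)$ times. \qed
\end{proof}

Since $\ham(x,y)=\|x-y\|_p^p$ for 0-1 vectors, Theorem \ref{th:tri} also
holds for the Euclidean metric and for every $L_p$ metric with
$1\le p<\infty$.

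In the $\ell$-center problem, one seeks $\ell$ centers in $\{0,1\}^d$ that
minimize the largest distance from an input point to its nearest center.
Following \cite{KLP25b}, we call an algorithm \emph{conservative} if the
centers that it returns are input points. Gonzalez' $2$-approximation
\cite{Gon85} is conservative. So is the $(2+\epsilon)$-approximation of
\cite{KLP25}, which takes $\tilde O(n(d+\ell))$ time for fixed $\epsilon$.
The next corollary explains the loss of $\epsilon$ for algorithms of this
kind.

\begin{corollary}
Let $\tau\ge2$. Suppose that a conservative algorithm, given $m\le n$
points in dimension at most $n$, computes a $2$-approximation for the
$(m-1)$-center problem in $O(n^\tau)$ time. Then triangles in $n$-vertex
graphs can be detected w.h.p.\ in $n^{\tau+o(1)}$ time.
\end{corollary}
\begin{proof}
By Theorem \ref{th:tri}, it suffices to solve CP. Duplicate every
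coordinate, so that the smallest distance is an even number $2\rho$. A
midpoint of a closest pair and the other $m-2$ points form a solution of
radius $\rho$. The algorithm therefore returns input points that cover the
input with radius at most $2\rho$. Any point that it omits belongs to a
closest pair, and one scan of the input finds the partner. \qed
\end{proof}

\section{The output-sensitive bound for an MST}

We now let the dimension, and with it the largest possible cost of the
tree, be an arbitrary power of $n$.

\begin{theorem}\label{th:comb}
Fix $\gamma>0$ and $\epsilon\in(0,1]$. Suppose that MST can be solved in
$O(n^{2+\gamma-\epsilon})$ time on instances of size $(n,n^\gamma)$.
\begin{enumerate}
\item If $\gamma\ge1$, then triangles in $N$-vertex graphs can be detected
w.h.p.\ in $\tilde O(N^{3-\epsilon/\gamma})$ time.
\item For some constant $k$, $k$-cliques in $N$-vertex graphs can be
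detected w.h.p.\ in $O(N^{k-1})$ time.
\end{enumerate}
Both reductions are combinatorial.
\end{theorem}
\begin{proof}
(1) Divide the vertices into $O(N/m)$ blocks of size
$m=\lceil N^{1/\gamma}\rceil$, adding isolated vertices if necessary. For
each pair of blocks $I,J$, let $A$ consist of the rows $I$ of the adjacency
matrix, let $B$ consist of its columns $J$, and let $E$ be its $I\times J$
submatrix. Then $MASK(A,B,E)$ produces $2m$ points in dimension
$O(N\log^2N)$. By Lemma \ref{lem:std}(1), BCP for these points reduces to
an MST instance of size $(n,n^\gamma)$ with $n=\tilde O(m)$. As in Theorem
\ref{th:tri}, $O(\log N)$ repetitions find a triangle pair w.h.p.\ if there
is one. The total time is
$$\tilde O\bigl((N/m)^2(mN+m^{2+\gamma-\epsilon})\bigr)
=\tilde O(N^{3-\epsilon/\gamma}).$$

(2) Choose an integer $a$ such that $a\epsilon\ge3$ and
$b=\lfloor\gamma a\rfloor-1\ge1$, and let $k=2a+b$. Let $I$ and $J$ range
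over the $a$-cliques of the graph, and let $K$ range over its $b$-cliques.
Put $A_{IK}=1$ if every vertex of $I$ is adjacent to every vertex of $K$,
and $A_{IK}=0$ otherwise. Let $F_{IJ}$ be the number of nonadjacent pairs
in $I\times J$, where a vertex is not adjacent to itself. As
$0\le(AA^\top)_{IJ}\le N^b$, the matrix
$$D=AA^\top-N^bF$$
has a positive entry if and only if the graph has a $k$-clique.

Here the mask $F$ has a short factorization of its own. With square
brackets denoting indicators,
$$F_{IJ}=\sum_{p=1}^a\sum_v\,
[\text{the $p$-th vertex of $I$ is not adjacent to $v$}]\cdot[v\in J].$$
Taking $N^b$ negated copies of this factorization together with
$A,A^\top$, we obtain a ternary factorization of $D$ of length
$O(N^{b+1})=O(N^{\gamma a})$. It can be written down in $O(N^{a+b+1})$
time, and $a+b+1\le k-1$.

By Lemmata \ref{lem:tern} and \ref{lem:std}(1), one MST instance of size
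$(n,n^\gamma)$ with $n=O(N^a)$ yields the largest entry of $D$. Since
$\gamma a<b+2$, the exponent of $N$ in the time for this call is
$a(2+\gamma-\epsilon)<k+2-a\epsilon\le k-1$. \qed
\end{proof}

\begin{corollary}
Fix $\gamma>0$ and $\epsilon\in(0,1)$. Assume the BMM conjecture if
$\gamma\ge1$, and the combinatorial clique conjecture if $\gamma<1$. Then
no combinatorial algorithm solves all MST instances of size $(n,d)$, where
$d=n^\gamma$, in $\tilde O(n(d+n)+(nM)^{1-\epsilon})$ time, where $M$ is
the cost of the tree.
\end{corollary}
\begin{proof}
We have $M\le n^{1+\gamma}$. So the stated time is
$\tilde O(n^{1+\gamma}+n^2+n^{(2+\gamma)(1-\epsilon)})$, which is
polynomially smaller than $n^{2+\gamma}$. Apply Theorem \ref{th:comb}. \qed
\end{proof}

\section{Proximity problems versus inequalities on a 0-1 matrix product}

Let $A$ and $B$ be $n\times n$ 0-1 matrices, and let $C$ be an $n\times n$
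integer matrix. The problem LEQ asks whether $(AB)_{ij}\le C_{ij}$ for all
$i,j$. The problem ROWS asks for all $i$ such that $(AB)_{ij}>C_{ij}$ for
some $j$. For example, LEQ can express whether every edge of a graph lies
in at most a given number of triangles.

Random signs would destroy the comparison with $C$. We make the entries
small in another way, by subtracting an approximate product that has a
short ternary factorization.

\bigskip\noindent
{\bf procedure} $COMPARE(A,B,C,m)$\par\noindent
{\em Input}: Matrices $A$, $B$ and $C$ as above, and an integer
$m\in[n]$.\par\noindent
{\em Output}: Lists $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ of points
in $\{0,1\}^d$.
\begin{enumerate}
\item Pad the inner dimension with zeros to $q=m\lceil n/m\rceil$. Divide
$[q]$ into groups of size $m$, and pick a representative of each group
uniformly and independently.
\item Obtain $A'$ and $B'$ by replacing each column of $A$ and each row of
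$B$ by that of the representative of its group. Compute $A'B'$ as $m$ times
the product restricted to the representatives.
\item Set $W$ to $\lceil\lambda_n\sqrt{qm}\,\rceil$. Obtain $F$ from
$A'B'-C$ by raising the entries below $-W$ to $-W$ and lowering those above
$W+1$ to $W+1$.
\item Factor $F$ by Theorem \ref{th:fast}. Concatenate the result with the
pairs $A,B$ and $-A',B'$, and return points that realize $AB-A'B'+F$.
\end{enumerate}

\begin{lemma}\label{lem:compare}
$COMPARE(A,B,C,m)$ produces points in dimension $d=\tilde O(n\sqrt m)$. It
takes $\tilde O(n^2\sqrt m)$ expected time, apart from one product of 0-1
matrices of sizes $n\times\lceil n/m\rceil$ and
$\lceil n/m\rceil\times n$. With probability at least $1-2n^{-6}$, all
$i,j\in[n]$ satisfy
$$\ham(x_i,y_j)<d/2\iff(AB)_{ij}>C_{ij}.$$
\end{lemma}
\begin{proof}
Since $q\le2n$, we have $W=\tilde O(\sqrt{nm})$. Theorem \ref{th:fast}
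gives the bounds on the dimension and the time.

The entry $(A'B')_{ij}$ is a sum of $q/m$ independent variables with values
in $[0,m]$, and its expectation is $(AB)_{ij}$. By Fact \ref{f:hoef},
$\|AB-A'B'\|\le W$ with probability at least $1-2n^{-6}$. Assume this, and
put $e=(AB-A'B')_{ij}$ and $f=(A'B'-C)_{ij}$. We must show that
$e+F_{ij}>0$ if and only if $e+f>0$. If $f<-W$, both sums are at most $0$.
If $f>W+1$, both are positive. Otherwise $F_{ij}=f$. \qed
\end{proof}

\begin{theorem}\label{th:equiv}
Let $\mu\ge\omega$ and $\mu>2$. Consider the following two groups of
problems, where point instances have size $(n,n)$ and matrices have order
$n$.
\begin{enumerate}
\item CP, FP, BCP and LEQ.
\item MST, NN, BNN and ROWS.
\end{enumerate}
If one problem in a group has a randomized $O(n^{\mu-\epsilon})$-time
algorithm for some $\epsilon>0$, then every problem in that group has a
randomized $O(n^{\mu-\epsilon'})$-time algorithm for some $\epsilon'>0$.
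For $\mu=3$, the same holds for combinatorial algorithms.
\end{theorem}
\begin{proof}
We may assume that $\tau=\mu-\epsilon\ge2$. By Lemma \ref{lem:std}, a bound
$O(n^\tau)$ for one of the three geometric problems in a group gives
$n^{\tau+o(1)}$ for the other two. It remains to relate BCP to LEQ and BNN
to ROWS.

Suppose that BNN takes $n^{\tau+o(1)}$ time. Choose $\eta\in(0,1)$ with
$\tau(1+\eta/2)<\mu$, and run $COMPARE$ with $m=\lceil n^\eta\rceil$. Solve
BNN for its output, and report those $i$ for which $x_i$ has a neighbor at
distance below $d/2$. By Lemma \ref{lem:compare}, this solves ROWS, and
majority voting over repetitions lowers the error as desired.

The product in Step 2 splits into $O(m^2)$ square products of order
$\lceil n/m\rceil$. So the total time is
$$n^{\mu-\eta(\mu-2)+o(1)}+n^{\tau(1+\eta/2)+o(1)},$$
and both exponents are smaller than $\mu$. For $\mu=3$, the product can be
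computed by the schoolbook method. The same procedure reduces LEQ to BCP.

Conversely, let the rows of $A$ be the points $x_i$ and the columns of $B$
be the points $y_j$. Let $|x|$ denote the number of ones in $x$. We have
$\ham(x_i,y_j)=|x_i|+|y_j|-2(AB)_{ij}$, the identity underlying the
reduction in \cite{KLP25}. For any integer thresholds $r_i$, it gives
$$\ham(x_i,y_j)<r_i\iff
(AB)_{ij}>\bigl\lfloor(|x_i|+|y_j|-r_i)/2\bigr\rfloor .$$
Moreover, any pair $(i,j)$ can be excluded by setting $C_{ij}=n$. Thus
$O(\log n)$ calls to ROWS perform a binary search in all rows at once,
first for the smallest distance and then for a column that attains it. This
solves BNN. With a common threshold, and a binary search over all $n^2$
pairs, $O(\log n)$ calls to LEQ solve BCP. \qed
\end{proof}

\section{Final remarks}

We have reduced triangle detection and the problem ROWS to the MST problem.
We have not reduced the full arithmetic product to it, and we do not know
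whether this is possible. If $\omega>2$, Theorem \ref{th:equiv} turns this
into a question about matrices alone: would an $n^{\omega-\Omega(1)}$-time
algorithm for ROWS give one for computing $AB$? Likewise, the closest pair
in $\{0,1\}^n$ is subcubically equivalent to BMM for combinatorial
algorithms exactly if LEQ is.

Our reductions from triangle detection and from LEQ are randomized, and we
do not know deterministic versions. For $d$ polynomially smaller than $n$,
our bound is tight only for combinatorial algorithms. It would also be
interesting to attain the optimal dimension of Theorem \ref{th:sharp}(1) in
time nearly linear in the size of the output.

\appendix
\section{Proof of Lemma \ref{lem:std}}

Whenever a reduction needs a set of points, repeated points are removed by
radix sort. The \emph{table} of a function between two finite sets is the
0-1 vector that lists its values, each written as a unit vector. The
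distance between two tables is twice the number of arguments on which the
functions differ.

\begin{proof}
(1) If $X$ and $Y$ share a point, sorting finds it. Otherwise, by the cut
property, every MST of $X\cup Y$ contains a shortest edge between $X$ and
$Y$.

For FP, complement the points of $Y$. Then append $d+1$ zeros to the points
of $X$ and $d+1$ ones to those of $Y$. Distances within a list are at most
$d$, and the distance between the images of $x$ and $y$ is
$2d+1-\ham(x,y)>d$. So a farthest pair solves BCP.

(2) Let $t=3^h$ be the least power of three with $t\ge\max\{n,3d+1\}$.
Append to the points of $X$ the tables of distinct linear forms
$\mathbb F_3^h\to\mathbb F_3$, and append $3t$ zeros to the points of $Y$.
Each table has $t$ ones, and two tables are at distance $4t/3>t+d$.

Now distances within $Y$ are at most $d<t$, distances within $X$ exceed
$t+d$, and the images of $x$ and $y$ are at distance
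$t+\ham(x,y)\in[t,t+d]$. By Kruskal's algorithm, every MST consists of a
spanning tree of $Y$ and a shortest edge from each point of $X$ to $Y$.

(3) We follow \cite{KM20}. Let $h=\lceil\sqrt{\log_2n}\,\rceil$ and
$p=2^h$, so that $p>h$ and $p^h\ge n$. Fix distinct polynomials
$f_1,\dots,f_n$ of degree less than $h$ over the field with $p$ elements,
and draw a uniformly random monic polynomial $g$ of degree $h$. Append $d$
copies of the table of $f_i$ to $x_i$, and $d$ copies of the table of
$f_j+g$ to $y_j$. The dimension becomes $d(p^2+1)=dn^{o(1)}$.

Two polynomials from the same list agree on at most $h-1$ arguments, and
two from different lists agree on at most $h$. Call a pair of points
\emph{active} if their polynomials agree on $h$ arguments. An active pair
$x_i,y_j$ is now at distance $2d(p-h)+\ham(x_i,y_j)$. Every other pair is
at distance at least $2d(p-h)+2d$, which is larger.

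For fixed $i,j$, the polynomial $f_j+g-f_i$ is uniformly distributed among
the monic polynomials of degree $h$. So the pair is active with probability
$\binom ph/p^h\ge h^{-h}=n^{-o(1)}$. If an optimal pair for BCP is active,
then CP returns an optimal pair. If $x_i$ forms an active pair with one of
its nearest points in $Y$, then NN returns a nearest point of $Y$ for
$x_i$. We repeat the construction $O(h^h\log n)$ times and keep the best
answers in $X\times Y$.

(4) For FP, solve BCP for the input points and their complements. For CP,
number the points and, for each bit position, split them into two lists
according to that bit. Some split separates a closest pair.

More generally, suppose that the points are partitioned into numbered
components. Split them according to each bit of the component number, and
call BNN in both directions. These $O(\log n)$ calls give every point a
nearest point outside its component. For singleton components, this solves
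NN. It also implements one phase of Bor\r{u}vka's algorithm: each component
selects a shortest outgoing edge, and the selected edges are added one at a
time unless they close a cycle. After $O(\log n)$ phases we have an MST.
\qed
\end{proof}

\end{document}
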